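\documentclass[12pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\edim}{\mathrm{dim_E}}
\newcommand{\wdim}{\mathrm{dim}_{\mathrm E}^{*}}
\newcommand{\R}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{A Note on the Sharp Relationship of Information Gain\\ and Eluder Dimension, in and beyond RKHSs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for bandits and reinforcement learning are often stated through the eluder dimension or the information gain. For a ball of a reproducing kernel Hilbert space (RKHS), Huang, Kakade, Lee and Lei matched the eluder dimension with the critical information gain up to a logarithmic factor. We remove this factor on every connected action set, at the cost of a necessary additive term, and show that it cannot be removed on general sets. More strongly, the eluder dimension determines the maximum information gain within a factor of $9$, for every sample size and regularization. We then extend the comparison to arbitrary function classes, with universal constants for convex classes on star-shaped action sets. Finally, we give a sharp integral condition on the eluder dimension under which a convex class lies in an RKHS with sublinear information gain. This confirms a conjecture of the same authors.
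\end{abstract}

\section{Introduction}

Russo and Van Roy \cite{RV13,RV14} introduced the eluder dimension to count how often a function class can surprise a learner who has fitted the past data well. It controls the regret of optimistic algorithms and of Thompson sampling, and it is now a standard assumption in reinforcement learning \cite{WSY20,JLM21}. Li et al.\ \cite{LKFS22} showed that non-convex classes, such as parities, can have small eluder dimension while being far from any low-dimensional linear model.

Information gain plays the same role for kernel methods \cite{SKKS10,CG17}. Its growth for the Mat\'ern and squared exponential kernels is now known up to constants \cite{JAT26}. Du et al.\ \cite{Du21} summarized this growth by one number, the critical information gain $\tilde\gamma$.

The two measures were connected by Huang, Kakade, Lee and Lei \cite{HKLL21}. For an RKHS ball of diameter one, actions of norm at most $B$, $\eps<B$ and $c>\log2$, they proved
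\begin{equation}\label{eq:old}
\edim(\eps)<\tilde\gamma\big(\eps^2,\log\tfrac32\big),\qquad
(c-\log 2)\big(\tilde\gamma(\eps^2,c)-1\big)<\edim(\eps)\cdot\log\frac{1+B^2/\eps^2}{2}.
\end{equation}
A bound of the first kind also appears in \cite{JLM21}. The second bound loses a factor of order $\log(B/\eps)$. The note \cite{HKLL21} ends with a conjecture: for convex classes, the eluder dimension gives sublinear regret only when the information gain is sublinear.

Outside RKHSs, the counterpart of the information gain is a sum of squared uncertainties, often called the generalized eluder dimension \cite{GWZ22,AJZ23}. The bounds we know for such sums in terms of the eluder dimension all carry logarithmic factors \cite{WSY20,KSWY21,ZHG24}. For example, when $\edim(\eps)=O(\eps^{-p})$, \cite{PR26} bounds a closely related coefficient by $\widetilde O(T^{p/(p+2)})$.

These results leave two questions open:
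\begin{center}
{\em Does the eluder dimension determine the information gain up to constants?\\ How much of this relationship needs a Hilbert space?}
\end{center}

\paragraph{Contribution.} Our answer to the first question is a formula of Legendre type,
\[
\gamma_T(\lambda)\asymp\inf_{\eps>0}\big\{\edim(\eps)+T\log(1+\eps^2/\lambda)\big\}.
\]
With one explicit additive term, it holds for every kernel on every connected action set (Theorem~\ref{thm:rkhs}). It turns the product in \eqref{eq:old} into a sum. For the squared exponential kernel we even obtain the exact leading constant. For the second question, we compare the two measures for every function class (Theorem~\ref{thm:general}). We also determine which growth rates of the eluder dimension force a convex class into an RKHS with a bounded kernel (Theorem~\ref{thm:embed}). Section~\ref{sec:case} gives a precise form of the conjecture and proves it.

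\section{Preliminaries}

\paragraph{Notation.} The following symbols are fixed throughout.
\begin{itemize}
\item $\cX$ is a nonempty action set, $\cF\subseteq\R^\cX$ is a nonempty class, and $\cG=\{f-f':f,f'\in\cF\}$.
\item $\|g\|_\cS^2=\sum_{i=1}^n g(x_i)^2$ for a finite sequence $\cS=(x_1,\dots,x_n)$, and $x_{<t}=(x_1,\dots,x_{t-1})$.
\item Logarithms are natural unless a base is shown, and $\log_+u=\log\max\{1,u\}$.
\end{itemize}
Dimensions and information gains may be infinite.

\paragraph{Reproducing Kernel Hilbert Space.} Given a kernel $K$ with RKHS $\cH$, we identify $x$ with $K(\cdot,x)\in\cH$, so that $f(x)=\langle f,x\rangle$. We write $\cB(R)$ for the closed ball of radius $R$. We call $\cX$ \emph{connected} if it is a connected subset of $\cH$. This holds for every continuous kernel on a connected topological space.

\paragraph{Eluder Dimension.}

\begin{definition}[Eluder Dimension \cite{RV13}]
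An action $x$ is $\rho$-independent of $\cS$ if some $g\in\cG$, called a witness, has $\|g\|_\cS\le\rho<|g(x)|$. The eluder dimension $\edim(\eps)$ is the supremum of the lengths of sequences in which, for a common $\rho\ge\eps$, each action is $\rho$-independent of those before it.
\end{definition}

We also need a version in which actions can be scaled down. Let $\cX^*=[0,1]\times\cX$ and put $g(s,x)=s\,g(x)$. We call $\cX$ \emph{star-shaped} if for each $z\in\cX^*$ there is $x\in\cX$ with $g(x)=g(z)$ for all $g\in\cG$. Linear functions on a convex set containing the origin are an example.

\begin{definition}[Weighted Eluder Dimension]
$\wdim(\eps)$ is the supremum of the lengths of sequences $z_1,z_2,\dots$ in $\cX^*$ in which each $z_i$ is $\rho_i$-independent of $z_{<i}$ for some $\rho_i\ge\eps$.
\end{definition}

If $\cF$ is convex, a witness can be multiplied by $\eps/\rho$, so $\rho$-independence implies $\eps$-independence for $\eps\le\rho$. Then $\wdim$ is the ordinary eluder dimension on $\cX^*$. If in addition $\cX$ is star-shaped, then $\wdim=\edim$.

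\paragraph{Information Gain.} We use the uncertainty $D^2$ of \cite{GWZ22,AJZ23}, which makes sense for any class.

\begin{definition}[Maximum and Critical Information Gain]
For $\lambda,c>0$, let
\[
D_\lambda^2(x|\cS)=\sup_{g\in\cG}\frac{g(x)^2}{\lambda+\|g\|_\cS^2},\qquad
\gamma_T(\lambda)=\sup_{x_1,\dots,x_T\in\cX}\ \sum_{t=1}^T\log\big(1+D_\lambda^2(x_t|x_{<t})\big),
\]
and let $\tilde\gamma(\lambda,c)=\min\{k\ge1:\gamma_k(\lambda)\le ck\}$.
\end{definition}

\begin{remark}
Suppose $\cF=\cB(1/2)$, so that $\cG=\cB(1)$. The ratio above grows when $g$ is scaled up, so we may take $\|g\|=1$. Hence $D_\lambda^2(x|\cS)=x^\top(\lambda I+\sum_i x_ix_i^\top)^{-1}x$, and the matrix determinant lemma gives
\[
\gamma_T(\lambda)=\sup_{x_1,\dots,x_T}\log\det\Big(I+\frac1\lambda\sum_{t=1}^T x_tx_t^\top\Big).
\]
This is the quantity studied in \cite{HKLL21}. We write $\gamma_T(\lambda;K)$ for it when the kernel must be named. The radius $1/2$ is only a normalization: for $\cB(R)$, the scale $\eps$ corresponds to our scale $\eps/(2R)$.
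\end{remark}

\section{Main Results}

We begin in the setting of \cite{HKLL21}. No upper bound on the norms of the actions is needed.

\begin{theorem}\label{thm:rkhs}
Let $\cF=\cB(1/2)$ and $b=\inf_{x\in\cX}\|x\|$. For $T\ge1$ and $\lambda>0$, set
\[
L_T(\lambda)=\inf_{\eps>0}\Big\{\edim(\eps)\log2+\log_+\frac{b^2}{\eps^2}+T\log\Big(1+\frac{\eps^2}{\lambda}\Big)\Big\}.
\]
If $\cX$ is connected, then
\[
\tfrac19L_T(\lambda)\le\gamma_T(\lambda)\le L_T(\lambda).
\]
The left inequality holds for every $\cX$. Both hold for every $\cX$ if $\edim$ is replaced by $\wdim$ and $b$ by $0$.
\end{theorem}

\begin{corollary}\label{cor:crit}
Let $\cF=\cB(1/2)$ and let $\cX$ be connected. For all $\eps>0$ and $c>\log2$,
\begin{gather*}
(c-\log2)\big(\tilde\gamma(\eps^2,c)-1\big)\le\edim(\eps)\log2+\log_+(b^2/\eps^2),\\
\edim(\eps)\le\tilde\gamma\big(\eps^2,\log\tfrac32\big)\le1+4\,\edim(\eps/2)+11\log_+(2b/\eps).
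\end{gather*}
\end{corollary}

To see that connectedness matters, let $\cX$ consist of $d$ orthonormal vectors. Then $\edim(\eps)=d$ for $\eps<1$, while $\gamma_k(\eps^2)\ge\min\{k,d\}\log(1+\eps^{-2})$. So $\tilde\gamma(\eps^2,c)\ge(d/c)\log(1+\eps^{-2})$ for small $\eps$, and the logarithmic factor in \eqref{eq:old} is needed for general sets. The case $d=1$ shows that the additive term is needed for connected sets.

When the information gain grows slowly, the eluder dimension is asymptotically the same log-determinant taken in base two.

\begin{corollary}\label{cor:bits}
Let $\cF=\cB(1/2)$ and let $\cX$ be connected. Suppose that, as $T\to\infty$, we have $\gamma_T(1)=o(T)$, $\log T=o(\gamma_T(1))$, and $\gamma_T(\lambda)/\gamma_T(1)\to1$ for each $\lambda>0$. Then
\[
\edim\Big(\sqrt{\gamma_T(1)/T}\Big)=(1+o(1))\,\frac{\gamma_T(1)}{\log 2}.
\]
\end{corollary}

This covers the squared exponential kernel on $[0,1]^d$. For that kernel, \cite{JAT26} shows that $\gamma_T(1)\asymp(\log T)^{d+1}/(\log\log T)^d$ and that every $T\times T$ Gram matrix has $\tr K_T(I+K_T)^{-1}=O((\log T/\log\log T)^d)$. The last hypothesis follows by applying $|\log(1+u/\lambda)-\log(1+u)|\le C_\lambda u/(1+u)$ to the eigenvalues of $K_T$.

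Our second theorem drops the Hilbert structure.

\begin{theorem}\label{thm:general}
Let $\cF$ and $\cX$ be arbitrary. Put $\Lambda_T(\lambda)=\inf_{\eps>0}\{\edim(\eps)+T\eps^2/\lambda\}$, and define $\Lambda^*_T(\lambda)$ in the same way from $\wdim$. For all $T\ge1$ and $\lambda,\eps>0$,
\begin{gather}
\tfrac1{10}\min\{T,\Lambda_T(\lambda)\}\le\min\{T,\gamma_T(\lambda)\}\le9\Lambda_T^*(\lambda),\label{eq:gen}\\
\edim(\eps)\le\tilde\gamma\big(\eps^2,\log\tfrac32\big)\le1+50\,\wdim(\eps/2),\label{eq:gencrit}\\
\wdim(\eps)\le64\sum_{k\ge0}(k+1)\,\edim(2^k\eps).\label{eq:dyadic}
\end{gather}
If $\cF$ is convex, the factor $k+1$ can be omitted. If also $\cX$ is star-shaped, then \eqref{eq:gen} and \eqref{eq:gencrit} hold without the stars.
\end{theorem}

Thus a comparison like \eqref{eq:old}, with a single logarithm, holds for all uniformly bounded convex classes. On star-shaped sets it holds with universal constants. For polynomial rates, no logarithm is lost even without convexity.

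\begin{corollary}\label{cor:rates}
Let $\cG$ be uniformly bounded. Then $\gamma_T(1)=o(T)$ if and only if $\edim(\eps)<\infty$ for all $\eps>0$. For $p>0$, we have $\gamma_T(1)=O(T^{p/(p+2)})$ if and only if $\edim(\eps)=O(\eps^{-p})$.
\end{corollary}

The third theorem asks when a convex class can be handled by an actual kernel. Say that $K$ \emph{envelops} $\cF$ if $\cG$ lies in the unit ball of its RKHS. Call $\cF$ \emph{normalized} if $\|g\|_\infty\le1$ for all $g\in\cG$.

\begin{theorem}\label{thm:embed}
(a) Let $\cF$ be convex and normalized. If
\[
\int_0^1\sqrt{\edim(\eps)}\,d\eps<\infty,
\]
then some bounded kernel $K$ envelops $\cF$ and has $\gamma_T(\lambda;K)=o(T)$ for all $\lambda>0$. If $\edim(\eps)=O(\eps^{-p}\log^{-\alpha}(1/\eps))$ as $\eps\to0$, with $0<p<2$ and $\alpha\ge0$, then $K$ can be chosen so that
\[
\gamma_T(1;K)=O\big(T^{p/2}(\log T)^{3p/4-\alpha}\big).
\]
(b) For every non-increasing $d:(0,1]\to[1,\infty)$, there is a normalized convex class with $\edim\le4d$ on $(0,1]$ and the following properties. If $\int_0^1\sqrt{d}=\infty$, no bounded kernel envelops it. If $d(\eps)=\eps^{-p}$ with $0<p<2$, every enveloping kernel has $\gamma_T(1;K)=\Omega(T^{p/2})$.
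\end{theorem}

So both the integral condition and the exponent $p/2$ are optimal. Sch\"olpple and Steinwart \cite{SS23} study which function spaces embed in an RKHS with bounded kernel, and find smoothness thresholds for classical spaces. Theorem~\ref{thm:embed} gives a threshold in terms of the eluder dimension alone.

\subsection{Proof sketches}

We derive each result in full from a few lemmas. The lemmas are proved in Appendix~\ref{app}. The first one turns independent sequences into information gain. For RKHS balls, part (i) with $\eta=1$ is due to \cite{HKLL21}.

\begin{lemma}\label{lem:lower}
Let $\cF$ be arbitrary.
\begin{enumerate}
\item[(i)] If $1\le k\le\edim(\eps)$ and $\eta>0$, then $\gamma_k(\eta\eps^2)>k\log\frac{2+\eta}{1+\eta}$.
\item[(ii)] If $\eps^2\le\lambda$, then $\gamma_T(\lambda)\ge\frac13\min\{\edim(\eps),T\eps^2/(2\lambda)\}$.
\end{enumerate}
\end{lemma}

In an RKHS, we compare both measures with the volume of an ellipsoid containing $\cX$.

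\begin{definition}[Enclosing Operator]
Let $W-I$ be positive semidefinite and of finite rank. Then $W$ encloses $\cX$ at level $\mu>0$ if $x^\top W^{-1}x\le\mu$ for all $x\in\cX$.
\end{definition}

The next lemma is a regularized form of the duality between optimal designs and enclosing ellipsoids \cite{KW60}.

\begin{lemma}\label{lem:ellipsoid}
Let $\cF=\cB(1/2)$.
\begin{enumerate}
\item[(i)] If $W$ encloses $\cX$ at level $\mu$, then $\gamma_T(\lambda)\le\log\det W+T\log(1+\mu/\lambda)$ for all $T,\lambda$. Moreover $\log_+(b^2/\mu)\le\log\det W$.
\item[(ii)] If $\gamma=\gamma_T(\lambda)\in(0,\infty)$, then some $W$ with $\log\det W\le\gamma$ encloses $\cX$ at level $\lambda(e^{\gamma/T}-1)$.
\end{enumerate}
\end{lemma}

The logarithm in \eqref{eq:old} comes from taking the most informative action first, since one such action can multiply the determinant by $1+B^2/\eps^2$. We instead take actions that are only just informative enough. Connectedness provides them, and each roughly doubles the determinant.

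\begin{lemma}\label{lem:lazy}
Let $\cF=\cB(1/2)$, let $\cX$ be connected, and let $\edim(\eps)<\infty$. For every $\delta>0$, some $W$ encloses $\cX$ at level $\eps^2$ and satisfies
\[
\log\det W\le\edim(\eps)\log\big(1+(1+\delta/\eps)^2\big)+\log_+(b^2/\eps^2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rkhs}]
For the upper bound, insert Lemma~\ref{lem:lazy} into Lemma~\ref{lem:ellipsoid}(i) and let $\delta\to0$.

For the lower bound, let $\gamma=\gamma_T(\lambda)$. If $\gamma=0$, all actions are zero and $L_T(\lambda)=0$. So assume $0<\gamma<\infty$, and take $W$ and $\mu=\lambda(e^{\gamma/T}-1)$ from Lemma~\ref{lem:ellipsoid}(ii). For $k\le\edim(\eps)$, bound $\gamma_k(\eta\eps^2)$ below by Lemma~\ref{lem:lower}(i) and above by Lemma~\ref{lem:ellipsoid}(i). This gives
\begin{equation}\label{eq:key}
\edim(\eps)\Big[\log\frac{2+\eta}{1+\eta}-\log\Big(1+\frac{\mu}{\eta\eps^2}\Big)\Big]\le\gamma
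\end{equation}
for all $\eps,\eta>0$ for which the bracket is positive. Choose $\eta=1$ and $\eps^2=4\mu$. Then $\edim(\eps)\log2\le\gamma\log2/\log\frac65\le4\gamma$, and $\log_+(b^2/\eps^2)\le\log\det W\le\gamma$. Also
\[
T\log(1+\eps^2/\lambda)\le4T\log(1+\mu/\lambda)=4\gamma.
\]
Adding the three bounds gives $L_T(\lambda)\le9\gamma$.

For the last assertion, apply the theorem to $\{sx:s\in[0,1],x\in\cX\}\subseteq\cH$. This set is connected, contains $0$, and has eluder dimension $\wdim$. It has the same $\gamma_T$ as $\cX$, because $s^2xx^\top\preceq xx^\top$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:crit} and~\ref{cor:bits}]
For $1\le k<\tilde\gamma(\eps^2,c)$ and $u>0$, Theorem~\ref{thm:rkhs} gives
\[
ck<\gamma_k(\eps^2)\le\edim(u)\log2+\log_+(b^2/u^2)+k\log(1+u^2/\eps^2).
\]
The two upper bounds of Corollary~\ref{cor:crit} follow by taking $u=\eps$, and by taking $u=\eps/2$ with $c=\log\frac32$. The lower bound is Lemma~\ref{lem:lower}(i) with $\eta=1$.

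For Corollary~\ref{cor:bits}, let $\eps_T^2=\gamma_T(1)/T$. Theorem~\ref{thm:rkhs} gives
\[
\gamma_T(\lambda)\le\edim(\eps_T)\log2+O(\log T)+\gamma_T(1)/\lambda.
\]
Letting $T\to\infty$ and then $\lambda\to\infty$ shows $\liminf\edim(\eps_T)/\gamma_T(1)\ge1/\log2$. Conversely, fix a small $\eta$ and set $\lambda=\eta^2/2$. For large $T$, the level $\mu$ in \eqref{eq:key} is at most $\eta^2\eps_T^2$. Hence $\edim(\eps_T)\log\frac{2+\eta}{(1+\eta)^2}\le\gamma_T(\lambda)$. Now let $T\to\infty$ and then $\eta\to0$.
\end{proof}

For general classes no determinant is available, and we extract independent sequences by random sampling. Sampling by sensitivity is familiar from \cite{CMP16,WSY20,KSWY21}, where the sample must approximate all functions at once. Here each action needs control of only its own witness. Markov's inequality suffices for that, so no logarithm appears.

\begin{lemma}\label{lem:thin}
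For $1\le i\le N$, let $z_i\in\cX^*$, $g_i\in\cG$, $\rho_i>0$ and $q_i\in[0,1]$ satisfy
\[
|g_i(z_i)|>\rho_i,\qquad\sum_{j<i}q_j\,g_i(z_j)^2\le\rho_i^2/2.
\]
Then there is a subsequence of length at least $\frac12\sum_iq_i$ in which each $z_i$ is $\rho_i$-independent of its predecessors.
\end{lemma}

\begin{lemma}\label{lem:sample}
For any class and any $\eps^2<\lambda$, we have $\gamma_T(\lambda)\le9\,\wdim(\eps)+T\log(1+\eps^2/\lambda)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\gamma=\gamma_T(\lambda)$. The left side of \eqref{eq:gen} is clear if $\gamma>T/7$. It is also clear if $\gamma=0$, since then $\cG=\{0\}$. Otherwise put $\eps^2=7\lambda\gamma/T\le\lambda$. Lemma~\ref{lem:lower}(ii) gives $\gamma\ge\min\{\edim(\eps)/3,7\gamma/6\}$. Thus $\edim(\eps)\le3\gamma$ and $\Lambda_T(\lambda)\le10\gamma$. For the right side of \eqref{eq:gen}, use Lemma~\ref{lem:sample} when $\eps^2<\lambda$, and $T\le T\eps^2/\lambda$ otherwise.

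The left side of \eqref{eq:gencrit} is Lemma~\ref{lem:lower}(i). For $1\le k<\tilde\gamma(\eps^2,\log\frac32)$, Lemma~\ref{lem:sample} gives $k\log\frac32<9\,\wdim(\eps/2)+k\log\frac54$. Hence $k\le50\,\wdim(\eps/2)$.

For \eqref{eq:dyadic}, take a finite sequence $(s_i,x_i)$ as in the definition of $\wdim(\eps)$, with scales $\rho_i$ and witnesses $g_i$. All $s_i$ are positive. Group the indices by the integers $k,l\ge0$ for which
\[
2^{-k-1}<s_i\le2^{-k},\qquad 2^l\eps\le\rho_i<2^{l+1}\eps.
\]
Fix a group and let $\rho=2^{k+l}\eps$. Within it, $|g_i(x_i)|>\rho$ and $\sum_{j<i}g_i(x_j)^2\le4^{k+1}\rho_i^2\le16\rho^2$. Apply Lemma~\ref{lem:thin} to the unscaled actions of the group, with all $q_i=1/32$ and common scale $\rho$. It shows that the group has at most $64\,\edim(\rho)$ members. Summing over $(k,l)$ proves \eqref{eq:dyadic}. For convex $\cF$ we may take all $\rho_i=\eps$, so only $l=0$ occurs. The final assertion holds because $\wdim=\edim$ in that case.
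\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
By boundedness, $\edim$ vanishes at large scales. So \eqref{eq:dyadic} transfers both finiteness and the rate $O(\eps^{-p})$ from $\edim$ to $\wdim$. The bounds on $\gamma_T(1)$ follow from Lemma~\ref{lem:sample}, with $\eps$ fixed and small or with $\eps=T^{-1/(p+2)}$. Conversely, given $\eps\le1$, choose $T$ with $\gamma_T(1)<T\eps^2/6$. Lemma~\ref{lem:lower}(ii) then gives $\edim(\eps)\le3\gamma_T(1)<T\eps^2/2$. In the polynomial case one can take $T=O(\eps^{-p-2})$.
\end{proof}

To build a kernel for a convex class, we approximate the class linearly at each scale and add up the finite-dimensional pieces. The linearization is the Hahn--Banach argument of optimal recovery \cite{MR77}. Summing finite-rank pieces is a standard device in the theory of operator ideals \cite{Pie87}.

\begin{lemma}\label{lem:kernel}
Let $\cF$ be convex and normalized, and let $n_k=\max\{1,\edim(2^{-k})\}$ for $k\ge1$. Suppose $w_k>0$, $\sum_kw_k\le1$ and $\sum_kn_k4^{-k}/w_k<\infty$. Then some bounded kernel $K$ envelops $\cF$ and satisfies, for all $T$ and $\lambda$,
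\[
\gamma_T(\lambda;K)\le\sum_{k\ge1}2n_k\log\Big(1+\frac{9\cdot4^{-k}\,T}{\lambda w_k}\Big).
\]
\end{lemma}

\begin{lemma}\label{lem:haar}
Let $1\ge u_0\ge u_1\ge\cdots$ tend to $0$, and put $a_j=(u_j-u_{j+1})/4$. There is a normalized convex class on $[0,1)$ with $\edim(\eps)\le2^{j+2}$ whenever $u_j\le\eps$, such that every enveloping kernel satisfies
\[
\sup_x\sqrt{K(x,x)}\ge\sum_{j\ge0}2^{j/2}a_j,\qquad
\gamma_T(1;K)\ge2^{j-1}\log\big(1+Ta_j^2/4\big)\quad\text{for }T\ge2^j.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
(a) Since $\edim$ is monotone, the integral condition gives $J=\sum_k2^{-k}\sqrt{n_k}<\infty$. Apply Lemma~\ref{lem:kernel} with $w_k=2^{-k}\sqrt{n_k}/J$, for which $\sum_kn_k4^{-k}/w_k=J^2$. After division by $T$, the $k$-th term of the bound tends to zero and is at most $18n_k4^{-k}/(\lambda w_k)$. Dominated convergence gives $\gamma_T(\lambda;K)=o(T)$.

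If $n_k=O(2^{pk}k^{-\alpha})$, take $w_k=k^{-3/2}/3$ instead. For large $T$, let $m=\lceil\log_2(\sqrt T(\log T)^{3/4})\rceil$, so that $Tm^{3/2}=O(4^m)$. With $\lambda=1$, the $k$-th term is at most a constant times
\[
2^{pk}k^{-\alpha}(m-k+1)\quad(k\le m),\qquad 2^{pk}k^{-\alpha}4^{m-k}(k/m)^{3/2}\quad(k>m).
\]
Since $0<p<2$, the sum is $O(2^{pm}m^{-\alpha})=O(T^{p/2}(\log T)^{3p/4-\alpha})$.

(b) Let $u_j=\sup\{u\in(0,1]:d(u)\ge2^{j+1}\}$, with $\sup\emptyset=0$. For $j=\lfloor\log_2d(\eps)\rfloor$ we have $u_j\le\eps$. So $u_j\to0$, and the class of Lemma~\ref{lem:haar} has $\edim(\eps)\le4d(\eps)$. Since $d<2$ on $(u_0,1]$ and $d<2^{j+2}$ on $(u_{j+1},u_j]$,
\[
\int_0^1\sqrt d\le\sqrt2+8\sum_{j\ge0}2^{j/2}a_j.
\]
Hence a divergent integral rules out bounded enveloping kernels. If $d(\eps)=\eps^{-p}$, then $a_j=c_p2^{-j/p}$ with $c_p>0$. Choose $j$ with $T^{p/2}/2<2^j\le T^{p/2}$. Then $2^j\le T$ and $Ta_j^2\ge c_p^2$, so $\gamma_T(1;K)=\Omega(T^{p/2})$.
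\end{proof}

\section{Case Study: Comparison of Two Regret Bounds}\label{sec:case}

We now turn to the conjecture of \cite{HKLL21}. It is stated informally there. We make it precise by comparing the two standard regret bounds for bandits.

\paragraph{Setting.} The mean reward belongs to a convex class $\cF\subseteq[0,1]^\cX$ with at least two elements. We track only the dependence on $T$. The analysis of \cite{RV13,RV14} gives a regret bound with leading term
\[
R_{\mathrm E}(T)=\sqrt{T\cdot\edim(1/T)\cdot\log N_\infty(\cF,1/T)},
\]
where $N_\infty$ is the covering number in the uniform norm. Versions that use finer scales are larger. For rewards in a fixed ball of the RKHS of a bounded kernel $K$, the analysis of \cite{CG17} gives a bound of order
\[
R_K(T)=\sqrt T\Big(\sqrt{\gamma_T(1;K)}+\gamma_T(1;K)\Big).
\]

\begin{corollary}\label{cor:conj}
If $R_{\mathrm E}(T)=O(T)$, then $\cF$ lies in a ball of the RKHS of a bounded kernel $K$, not depending on $T$, with
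\[
\gamma_T(1;K)=O\big(\sqrt T/(\log T)^{1/4}\big).
\]
In particular, $R_K(T)=o(T)$.
\end{corollary}

\begin{proof}
The class contains a segment, so $N_\infty(\cF,1/T)=\Omega(T)$. Hence $\edim(1/T)=O(T/\log T)$, and Theorem~\ref{thm:embed}(a) applies with $p=\alpha=1$. Let $K_0$ be the resulting kernel. Fix $f_0\in\cF$ and put $K(x,y)=K_0(x,y)+f_0(x)f_0(y)$. Every $f=(f-f_0)+f_0\in\cF$ has norm at most $\sqrt2$ in the RKHS of $K$. Since $A\mapsto\log\det(I+A)$ is subadditive on positive semidefinite matrices, $\gamma_T(1;K)\le\gamma_T(1;K_0)+\log(1+T)$.
\end{proof}

The conjecture asks only for sublinear information gain. Corollary~\ref{cor:conj} gives $o(\sqrt T)$, which makes the kernel regret bound itself sublinear.

One may also read the conjecture more broadly, allowing the eluder dimension to be evaluated at any scales $\eps_T\to0$. Such a bound is finite only if $\edim(\eps)<\infty$ for all $\eps$. By Corollary~\ref{cor:rates}, the information gain of $\cF$ itself is then sublinear. Under this reading a bounded enveloping kernel need not exist, by Theorem~\ref{thm:embed}(b).

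\section{Conclusion}

Up to universal constants, the maximum information gain is the best trade-off between the eluder dimension at a scale and the cost of $T$ observations below that scale. We proved this for RKHS balls on connected sets, with one additive term, and for convex classes on star-shaped sets, after truncation at $T$. We also showed that the standard eluder regret bound is sublinear for a convex class only if a kernel bound is sublinear too. We have not determined whether the factor $k+1$ in \eqref{eq:dyadic} is needed for non-convex classes, nor the best power of $\log T$ in Theorem~\ref{thm:embed}(a).

\appendix
\section{Missing proofs of the lemmas}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Take any finite $k\le\edim(\eps)$ and a sequence $x_1,\dots,x_k$ in which each action is $\rho$-independent of its predecessors, where $\rho\ge\eps$. Let $g_i$ be the witnesses.

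(i) The witness $g_i$ gives $D^2_{\eta\eps^2}(x_i|x_{<i})>\rho^2/(\eta\eps^2+\rho^2)\ge1/(1+\eta)$. Sum the resulting increments over $i$.

(ii) Repeat each $x_i$ consecutively $r=\lceil\lambda/\eps^2\rceil\le2\lambda/\eps^2$ times. If $\cS$ is the part of the new sequence before some copy of $x_i$, then
\[
\lambda+\|g_i\|_\cS^2\le r\eps^2+r\rho^2+(r-1)g_i(x_i)^2\le(3r-1)\,g_i(x_i)^2.
\]
So every step contributes at least $\log\frac{3r}{3r-1}\ge\frac1{3r}$. Truncating or extending the sequence to length $T$ gives $\gamma_T(\lambda)\ge\min\{rk,T\}/(3r)$, which implies the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ellipsoid}]
(i) Given $x_1,\dots,x_T$, let $V_t=W+\lambda^{-1}\sum_{s\le t}x_sx_s^\top$. Since $V_{t-1}\succeq W$,
\[
\det V_t=\det V_{t-1}\cdot\big(1+x_t^\top V_{t-1}^{-1}x_t/\lambda\big)\le\det V_{t-1}\cdot(1+\mu/\lambda).
\]
The first claim follows because $I+\lambda^{-1}\sum_tx_tx_t^\top\preceq V_T$. All eigenvalues of $W$ are at least one, so $\|x\|^2\le\|W\|\,x^\top W^{-1}x\le\mu\det W$ for $x\in\cX$. This gives the second claim.

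(ii) Start with the empty sequence $\cS$. As long as some $x$ has $\log(1+D_\lambda^2(x|\cS))>\gamma/T$, append it. By the definition of $\gamma$, fewer than $T$ actions are appended. For the final sequence, $W=I+\lambda^{-1}\sum_ix_ix_i^\top$ has $\log\det W\le\gamma$. Every $x\in\cX$ satisfies $x^\top W^{-1}x=\lambda D_\lambda^2(x|\cS)\le\lambda(e^{\gamma/T}-1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lazy}]
Any two points of $\cX$ are joined by a finite chain in $\cX$ with steps of norm less than $\delta$. Indeed, the points reachable from a given point form an open and closed subset of $\cX$.

Suppose $x_1,\dots,x_i$ have been chosen, where $i\ge0$. Put
\[
W_i=I+\eps^{-2}\sum_{j\le i}x_jx_j^\top,\qquad |x|_i=(x^\top W_i^{-1}x)^{1/2}\le\|x\|.
\]
If $|y|_i\le\eps$ for all $y\in\cX$, stop and output $W=W_i$. Otherwise fix $y\in\cX$ with $|y|_i>\eps$. There are two cases.

\emph{Case 1: some $z\in\cX$ has $|z|_i\le\eps$.} Follow a chain from $z$ to $y$, and let $x_{i+1}$ be its first point with $|x_{i+1}|_i>\eps$. By the triangle inequality, $|x_{i+1}|_i\le\eps+\delta$. Hence
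\[
\det W_{i+1}/\det W_i=1+|x_{i+1}|_i^2/\eps^2\le1+(1+\delta/\eps)^2.
\]

\emph{Case 2: there is no such $z$.} This forces $i=0$, because for $i\ge1$ the Sherman--Morrison formula gives $|x_i|_i^2=|x_i|_{i-1}^2/(1+|x_i|_{i-1}^2/\eps^2)<\eps^2$. So all actions have norm greater than $\eps$, and $b\ge\eps$. Choose $x_1$ with $\|x_1\|\le b+\delta$. Then
\[
\det W_1\le1+\frac{(b+\delta)^2}{\eps^2}\le\frac{b^2}{\eps^2}\big(1+(1+\delta/\eps)^2\big).
\]

In both cases, with $\cS=(x_1,\dots,x_i)$, we have $D^2_{\eps^2}(x_{i+1}|\cS)=|x_{i+1}|_i^2/\eps^2>1$. So some $g\in\cG$ has $g(x_{i+1})^2>\rho^2$, where $\rho^2=\eps^2+\|g\|_\cS^2$. Thus $x_{i+1}$ is $\rho$-independent of $\cS$, and by convexity it is $\eps$-independent of $\cS$. The construction therefore stops within $\edim(\eps)$ steps. Multiplying the determinant ratios gives the bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:thin}]
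Select each index $i$ independently with probability $q_i$. Call $i$ good if it is selected and the sum of $g_i(z_j)^2$ over selected $j<i$ is at most $\rho_i^2$. The second event is independent of the first, and has probability at least $1/2$ by Markov's inequality. So some outcome has at least $\frac12\sum_iq_i$ good indices. They form the required subsequence, since discarding the other selected indices only decreases the sums.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Fix $x_1,\dots,x_T$, and let $A=\{t:D_\lambda^2(x_t|x_{<t})>\eps^2/\lambda\}$. The indices outside $A$ contribute at most $T\log(1+\eps^2/\lambda)$ to the information gain. For each $t\in A$, take any $g_t\in\cG$ with
\[
\tau_t:=g_t(x_t)^2/R_t>\eps^2/\lambda,\qquad\text{where }R_t=\lambda+\|g_t\|_{x_{<t}}^2.
\]
It suffices to prove $\sum_{t\in A}\log(1+\tau_t)\le9\,\wdim(\eps)$ and then take the supremum over the $g_t$.

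Let $\kappa$ be the smallest of $1$ and the numbers $\tau_t$, so that $\kappa>\eps^2/\lambda$. We replace each $x_t$ by geometrically growing copies, as in the lower bound for linear functions presented in \cite{LKFS22}. For $t\in A$, put $J_t=\max\{0,\lfloor\log_2\tau_t\rfloor\}$ and define
\[
z_{t,j}=(s_{t,j},x_t),\qquad s_{t,j}^2=\frac{\kappa2^j}{\tau_t},\qquad q_{t,j}=\frac{\min\{1,\tau_t\}}4\qquad(0\le j\le J_t).
\]
Order these points lexicographically. We claim that
\begin{equation}\label{eq:copies}
s_{t,j}\le1,\qquad\sum_jq_{t,j}s_{t,j}^2\le\frac\kappa2,\qquad\sum_jq_{t,j}\ge\frac{\log(1+\tau_t)}{4\log3}.
\end{equation}
If $\tau_t<1$, there is a single copy, and these follow from $\kappa\le\tau_t$ and $\log(1+\tau_t)\le\tau_t$. If $\tau_t\ge1$, they follow from $\kappa\le1$, $2^{J_t}\le\tau_t$ and $1+\tau_t\le3^{J_t+1}$.

Use $g_t$ as the witness for every copy of $x_t$. We have $g_t(z_{t,j})^2=\kappa2^jR_t>\eps^2$. Let $E_{t,j}$ be the sum of $q_{t',j'}\,g_t(z_{t',j'})^2$ over all $(t',j')$ preceding $(t,j)$. Separating $t'<t$ from $t'=t$ and using \eqref{eq:copies}, we get
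\[
E_{t,j}\le\frac\kappa2\|g_t\|_{x_{<t}}^2+\frac\kappa4(2^j-1)R_t<\frac\kappa4(2^j+1)R_t\le\frac12\,g_t(z_{t,j})^2.
\]
So Lemma~\ref{lem:thin} applies with $\rho_{t,j}=\max\{\eps,\sqrt{2E_{t,j}}\}$. Together with \eqref{eq:copies}, it yields
\[
\wdim(\eps)\ge\frac1{8\log3}\sum_{t\in A}\log(1+\tau_t).
\]
Since $8\log3<9$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
\emph{Step 1: linear approximation at one scale.} Let $\eps=2^{-k}$. Append $\eps$-independent actions until none remains. This gives $\cS=(x_1,\dots,x_m)$ with $m\le n_k$, such that every $g\in\cG$ with $\|g\|_\cS\le\eps$ has $\|g\|_\infty\le\eps$.

The set $\cG$ is convex and symmetric, so its Minkowski functional $\|\cdot\|_\cG$ is a seminorm on $E=\operatorname{span}\cG$. If $g\in E$ and $t>\max\{\eps\|g\|_\cG,\|g\|_\cS\}$, the previous property applies to $\eps g/t$. Therefore
\[
|g(x)|\le\max\{\eps\|g\|_\cG,\|g\|_\cS\}\qquad(g\in E,\ x\in\cX).
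\]
Fix $x$. On the subspace $\{(g,(g(x_i))_i):g\in E\}$ of $E\times\R^m$, the functional $g(x)$ is dominated by the seminorm $(g,v)\mapsto\max\{\eps\|g\|_\cG,\|v\|_2\}$. By the Hahn--Banach theorem it has a dominated extension $\ell_x(g)+\langle a(x),v\rangle$. Setting $g=0$ gives $\|a(x)\|_2\le1$. Setting $v=0$ gives $|\ell_x(g)|\le\eps$ on $\cG$.

Define $P_kg=\sum_ig(x_i)a_i(\cdot)$. The range of $P_k$ is a space of bounded functions of dimension at most $n_k$, and $\|g-P_kg\|_\infty\le2^{-k}$ on $\cG$. Since $\cF$ is normalized, this last bound also holds for $k=0$ with $P_0=0$.

\emph{Step 2: summing the scales.} Let $U_k$ be the sum of the ranges of $P_k$ and $P_{k-1}$, and let $m_k=\dim U_k\le2n_k$. John's theorem \cite{John48} says that any norm on an $m$-dimensional space is within a factor $\sqrt m$ of a Euclidean norm. So $U_k$ has a basis, written as a map $\phi_k:\cX\to\R^{m_k}$, with
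\[
\|\theta\|_2\le\|\langle\theta,\phi_k(\cdot)\rangle\|_\infty\le\sqrt{m_k}\,\|\theta\|_2\qquad(\theta\in\R^{m_k}).
\]
In particular $\|\phi_k(x)\|_2^2\le m_k$. Put $c_k=9\cdot4^{-k}/w_k$ and
\[
K(x,y)=\sum_{k\ge1}c_k\langle\phi_k(x),\phi_k(y)\rangle.
\]
This kernel is bounded, since $\sum_kc_km_k<\infty$.

For $g\in\cG$, we have $\|P_kg-P_{k-1}g\|_\infty\le3\cdot2^{-k}$. Hence $g=\sum_k\langle\theta_k,\phi_k\rangle$ with $\|\theta_k\|_2\le3\cdot2^{-k}$. The squared RKHS norm of $g$ is thus at most $\sum_k\|\theta_k\|_2^2/c_k\le\sum_kw_k\le1$. So $K$ envelops $\cF$.

Finally, a Gram matrix of $K$ on $T$ points is a sum of positive semidefinite matrices $A_k$ of rank at most $m_k$ and trace at most $Tc_km_k$. By subadditivity of $\log\det(I+\cdot)$ and concavity of the logarithm,
\[
\log\det\Big(I+\frac1\lambda\sum_kA_k\Big)\le\sum_k\log\det(I+A_k/\lambda)\le\sum_km_k\log(1+Tc_k/\lambda).\qedhere
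\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:haar}]
For $j\ge0$ and $1\le i\le2^j$, let $h_{j,i}$ equal $1$ on the left half of $[(i-1)2^{-j},i2^{-j})$, $-1$ on the right half, and $0$ elsewhere. Both halves are taken half-open. Put
\[
\cG=\Big\{\sum_{j,i}\xi_{j,i}\,a_jh_{j,i}:\ |\xi_{j,i}|\le1\Big\},\qquad\cF=\tfrac12\cG.
\]
Then $\cF$ is convex and normalized, and its difference class is $\cG$.

\emph{Eluder dimension.} Let $u_j\le\eps\le\rho$. On a dyadic interval of length $2^{-j}$, every $g\in\cG$ oscillates by at most $2\sum_{l\ge j}a_l=u_j/2\le\rho/2$. If $g$ witnesses that $x$ is $\rho$-independent of $\cS$, then $|g|>\rho/2$ on the interval containing $x$. So $\cS$ has at most three entries in that interval. An independent sequence therefore has at most four entries in each interval, and $\edim(\eps)\le2^{j+2}$.

\emph{Size of the kernel.} Let $K$ envelop $\cF$. Fix $N$, and let $x$ be uniform on the multiples of $2^{-N}$ in $[0,1)$. All sums below run over $j<N$ and $i\le2^j$. The functions $2^{j/2}h_{j,i}$ are orthonormal for this distribution. By Bessel's inequality, applied to each coordinate in $\cH$, the vectors $v_{j,i}=\mathbb E[2^{j/2}h_{j,i}(x)K(\cdot,x)]$ satisfy $\sum\|v_{j,i}\|^2\le\mathbb EK(x,x)$. Averaging $\|\sum\xi_{j,i}a_jh_{j,i}\|^2\le1$ over independent signs gives $\sum\|a_jh_{j,i}\|^2\le1$. The reproducing property gives $\langle a_jh_{j,i},v_{j,i}\rangle=2^{-j/2}a_j$. By Cauchy--Schwarz,
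\[
\sum_{j<N}2^{j/2}a_j=\sum\langle a_jh_{j,i},v_{j,i}\rangle\le\sup_x\sqrt{K(x,x)}.
\]
Now let $N\to\infty$.

\emph{Information gain.} We may assume $a_j>0$. Let $n=2^j\le T$, and let $K_n$ be the Gram matrix of the $n$ multiples of $2^{-j}$ in $[0,1)$. For each $\xi\in\{\pm1\}^n$, some $g\in\cG$ takes the values $a_j\xi$ at these points. So $K_n$ is invertible, and the formula for the minimum-norm interpolant gives $a_j^2\,\xi^\top K_n^{-1}\xi\le1$. Averaging over $\xi$ gives $\tr K_n^{-1}\le a_j^{-2}$. Hence at least $n/2$ eigenvalues of $K_n$ are at least $na_j^2/2$. Observing each point $\lfloor T/n\rfloor\ge T/(2n)$ times, we obtain
\[
\gamma_T(1;K)\ge\log\det\big(I+\lfloor T/n\rfloor K_n\big)\ge\frac n2\log\big(1+Ta_j^2/4\big).\qedhere
\]
\end{proof}

\end{document}
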